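# Splits and Merges: A Short Proof of Noise Reduction by Similarity Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Class2Simi replaces noisy class labels by labels that record whether two instances share a class. Its main theorem says that, for balanced data with at least eight classes, this lowers the noise rate. This note proves the theorem from the definitions, using one union bound and the inequality $2xy\le x^2+y^2$. The same few lines give the optimal number of classes. With four or more, the noise rate never increases. With five or more, it strictly decreases unless there is no noise or all instances receive the same label, and in those two cases the rates are equal.

## 1. Introduction

A wrong class label need not spoil a comparison. A cat labelled as a dog is still correctly declared different from a truck. Wu et al. (2021) built the Class2Simi framework on this observation and supported it with their Theorem 2: under class-dependent noise on $c\ge 8$ balanced classes, similarity labels have a lower noise rate than class labels.

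The observation alone does not prove the theorem. The noise may be heavy and may send many classes to the same label, so that most comparisons fail. Is there a short argument that covers every transition matrix?

There is one. A similarity label can fail by a *split*, in which two instances of one class receive different labels, or by a *merge*, in which instances of different classes receive the same label. Both errors can be charged to individual off-diagonal entries of the transition matrix. An entry $t$ pays $2t(1-t)$ for splits and $2t+(c-2)t^2$ for merges. On the same scale, it contributes $ct$ to the class noise rate. The theorem thus comes down to

$$4t+(c-4)t^2\le ct\qquad(0\le t\le1,\ c\ge4).$$

This note contributes the following.

- A short, self-contained proof of the noise reduction theorem, which treats all noise levels at once.
- The optimal thresholds: $c\ge4$ for the weak inequality and $c\ge5$ for the strict one.
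- The exact equality cases for $c\ge5$. These must also be excluded from the original statement if "lower" is read strictly.

Section 2 gives the definitions and earlier work. Section 3 states the results, Section 4 evaluates examples, and Section 5 concludes. The entire proof of the main theorem is Appendix A.

## 2. Problem Setup and Related Work

Let $Y,\bar Y\in\{1,\dots,c\}$ be the clean and noisy labels of an instance, where $c\ge2$. The classes are balanced, so $P(Y=i)=1/c$. The noise is described by the transition matrix $T_{ij}=P(\bar Y=j\mid Y=i)$, which may be any row-stochastic matrix.

A pair consists of two independent draws $(Y,\bar Y)$ and $(Y',\bar Y')$. Its clean and noisy similarity labels are $H=\mathbf 1[Y=Y']$ and $\bar H=\mathbf 1[\bar Y=\bar Y']$. The two noise rates are

$$\rho_{\rm class}=P(\bar Y\ne Y),\qquad \rho_{\rm sim}=P(\bar H\ne H).$$

This is the convention of Wu et al. (2021), in which all pairs have equal weight and dissimilar pairs are $c-1$ times as frequent as similar ones. In their notation, $\rho_{\rm sim}=\frac1cT_{s,10}+\frac{c-1}{c}T_{s,01}$.

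Earlier work on these rates comes from two areas. In label-noise learning, the closest work is Wu et al. (2021). The theorem is theirs, and splits and merges correspond to the off-diagonal entries of their similarity transition matrix $T_s$. Their Theorem 1 expresses $T_s$ through the column sums and Frobenius norm of $T$. Those formulas are not needed here. The only earlier proof of the noise reduction theorem that I know of is the one they defer to their Appendix C. I had access to their main text but not to that appendix, so I cannot compare the proofs line by line or rule out overlap in individual steps.

In the comparison of clusterings, counting split and merged pairs is classical (Rand, 1971), and $\rho_{\rm sim}$ is called the Hamming or normalized Mirkin distance. Meilă (2012) used concavity to show that this distance and the misclassification distance bound each other when two partitions are close. Chacón (2019) reviews both distances and gives their exact relation for two clusters, which here reads $\rho_{\rm sim}=2\rho_{\rm class}(1-\rho_{\rm class})$. The proofs below use none of these results.

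## 3. Splits and merges under label noise

This section first states the reduction of the noise rate and then shows that the conditions on $c$ cannot be weakened. Sums over $i\ne j$ run over ordered pairs.

### 3.1 Reduction of the noise rate

**Theorem 1.** *For $c\ge2$ balanced classes and any transition matrix $T$,*

$$\rho_{\rm sim}\ \le\ \frac1{c^2}\sum_{i\ne j}\Big(4T_{ij}+(c-4)T_{ij}^2\Big).\tag{1}$$

*If $c\ge4$, then $\rho_{\rm sim}\le\rho_{\rm class}$. If $c\ge5$, then $\rho_{\rm sim}<\rho_{\rm class}$ unless $T$ is the identity or has a column consisting entirely of ones.*

Appendix A contains the proof.

**Remark 1.** The case $c\ge8$ is Theorem 2 of Wu et al. (2021), with its equality cases made explicit. Neither exception can be removed. For the identity, both rates are $0$. If every instance receives the same label, both are $1-1/c$. In particular, for $c\ge5$ the reduction is strict for every invertible $T\ne I$.

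**Remark 2.** Inequality (1) also measures the gain. If $c\ge4$ and all off-diagonal entries are at most $\tau$, then $T_{ij}^2\le\tau T_{ij}$ gives

$$\rho_{\rm sim}\le\frac{4+(c-4)\tau}{c}\,\rho_{\rm class}.$$

If the correct label is a most likely label in every class, one can take $\tau=1/2$, and the factor is $1/2+2/c$.

**Remark 3.** Theorem 1 applies to any fixed balanced dataset of $n$ instances, however its labels were corrupted. Take $T$ to be the empirical transition matrix and draw two instances with replacement. Then $\rho_{\rm class}$ is the fraction of wrong class labels, and $\rho_{\rm sim}$ is the fraction of wrong similarity labels among all $n^2$ ordered pairs.

### 3.2 The number of classes

Define *single-target noise* of strength $\varepsilon$ as follows. Label $1$ is never changed. Every other label becomes $1$ with probability $\varepsilon$ and is otherwise kept.

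**Theorem 2.** *For $c\ge2$ balanced classes, single-target noise attains equality in (1), and*

$$\rho_{\rm class}-\rho_{\rm sim}=\frac{(c-1)(c-4)}{c^2}\,\varepsilon(1-\varepsilon).$$

The calculation is in Appendix B.

For $0<\varepsilon<1$, the transformation therefore increases this noise when $c\in\{2,3\}$ and leaves its rate unchanged when $c=4$. Both thresholds in Theorem 1 are optimal.

## 4. Examples

**Symmetric noise.** Let $T_{ii}=1-\eta$ and $T_{ij}=\eta/(c-1)$ for $i\ne j$. Both $H$ and $\bar H$ equal $1$ with probability $1/c$, so splits and merges are equally likely. Hence

$$\rho_{\rm sim}=\frac2c\Big(1-(1-\eta)^2-\frac{\eta^2}{c-1}\Big)=\frac{4\eta}{c}-\frac{2\eta^2}{c-1}.$$

**Comparison with single-target noise.** Table 1 evaluates the formulas for ten classes. At each listed class noise rate, concentrating the errors on one label leaves more similarity noise.

*Table 1. Similarity noise rates for $c=10$, rounded to three decimals.*

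| $\rho_{\rm class}$ | 0.2 | 0.4 | 0.6 |
|---|---|---|---|
| Symmetric, exact | 0.071 | 0.124 | 0.160 |
| Symmetric, bound (1) | 0.083 | 0.171 | 0.264 |
| Single-target, exact and bound (1) | 0.107 | 0.267 | 0.480 |

## 5. Conclusion

Once splits and merges are charged to single entries of the transition matrix, the noise reduction theorem of Class2Simi follows from $t^2\le t$. The argument lowers the required number of classes from eight to five for strict reduction, and to four for the weak inequality. Neither number can be improved.

## References

Chacón, J. E. A close-up comparison of the misclassification error distance and the adjusted Rand index for external clustering evaluation. arXiv:1907.11505, 2019.

Meilă, M. Local equivalences of distances between clusterings—a geometric perspective. *Machine Learning*, 2012. doi:10.1007/s10994-011-5267-2.

Rand, W. M. Objective criteria for the evaluation of clustering methods. *Journal of the American Statistical Association*, 66:846–850, 1971.

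Wu, S., Xia, X., Liu, T., Han, B., Gong, M., Wang, N., Liu, H., and Niu, G. Class2Simi: A noise reduction perspective on learning with noisy labels. In *ICML*, PMLR 139:11285–11295, 2021. arXiv:2006.07831.

## Appendix A. Proof of Theorem 1

Put $m=\sum_{i\ne j}T_{ij}=c\,\rho_{\rm class}$ and $q=\sum_{i\ne j}T_{ij}^2\le m$. Each value of $(Y,Y')$ has probability $1/c^2$, so

$$c^2\rho_{\rm sim}=\underbrace{\sum_iP(\bar Y\ne\bar Y'\mid Y=Y'=i)}_{A\ \text{(splits)}}\;+\;\underbrace{\sum_j\sum_{i\ne k}T_{ij}T_{kj}}_{B\ \text{(merges)}}.$$

**Splits.** If two instances of class $i$ receive different labels, then some label $j\ne i$ is received by exactly one of them. By the union bound,

$$A\le\sum_{i\ne j}2T_{ij}(1-T_{ij})=2m-2q.$$

**Merges.** Fix $j$ and group the terms by the unordered pair of classes. According to whether the pair contains $j$, use

$$2T_{ij}T_{jj}\le2T_{ij}\qquad\text{or}\qquad 2T_{ij}T_{kj}\le T_{ij}^2+T_{kj}^2.\tag{2}$$

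Each $i\ne j$ lies in one pair of the first kind and $c-2$ pairs of the second. Summing over $j$ gives $B\le2m+(c-2)q$.

Adding the two bounds gives (1). For $c\ge4$ it follows that

$$c^2\rho_{\rm sim}\le4m+(c-4)q\le cm=c^2\rho_{\rm class}.$$

**Strictness.** Suppose that $c\ge5$, the two rates are equal, and $T\ne I$. Then $q=m>0$, so $T_{ij}=1$ for some $i\ne j$. Every use of (2) must also be an equality, which forces $T_{jj}=1$ and $T_{kj}=T_{ij}=1$ for all $k\notin\{i,j\}$. Thus column $j$ consists of ones. ∎

## Appendix B. Proof of Theorem 2

In the notation of Appendix A, $m=(c-1)\varepsilon$ and $q=(c-1)\varepsilon^2$. A pair from class $1$ is never split, and a pair from any other class is split with probability $2\varepsilon(1-\varepsilon)$. Hence $A=2m-2q$. Merges occur only at label $1$, so

$$B=2(c-1)\varepsilon+(c-1)(c-2)\varepsilon^2=2m+(c-2)q.$$

Therefore (1) is an equality, and

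$$c^2(\rho_{\rm class}-\rho_{\rm sim})=(c-4)(m-q)=(c-4)(c-1)\,\varepsilon(1-\varepsilon).\qquad∎$$
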